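# Sharp local minimizers of stochastic programs with strongly monotone box equilibrium constraints: counting and sample average approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how many sharp local minimizers a stochastic program with equilibrium constraints can have. We assume that the $n$ first-stage variables range over a polytope, that the second stage is a strongly monotone variational inequality over a box with condition number $\kappa$, and that the data satisfy uniform smoothness bounds. We show that the number of local minimizers of sharpness at least $\varepsilon$ is bounded by a polynomial in $1/\varepsilon$ which depends neither on the dimension of the variational inequality nor on the distribution. For $\kappa\ge12$, the worst-case degree lies between constant multiples of $n\kappa$ and $(n\kappa)^7$. We deduce that an i.i.d. sample of size $O(\varepsilon^{-2}\log(1/\varepsilon))$, again independent of that dimension, estimates the sharpness within $\varepsilon$ at all feasible points simultaneously, with high probability. Every local minimizer of the sampled problem with sharpness above $\varepsilon$ is then an exact local minimizer of the true problem. Examples show that the count fails if the box is replaced by a general polyhedron, and that such a sample cannot estimate directional derivatives uniformly.

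**Keywords:** stochastic programming; equilibrium constraints; sharp minimizer; absolute value equation; sample average approximation; exponential convergence

## 1. Introduction

We study the stochastic mathematical program with equilibrium constraints (SMPEC)
$$
\operatorname*{Min}_{x\in\mathcal X}\ \big\{f(x):=\mathbb E[Q(x,\xi)]\big\},\qquad Q(x,\xi):=F(x,\bar y(x,\xi),\xi).\tag{1.1}
$$
Here $\mathcal X\subset\mathbb R^n$, the random vector $\xi$ has distribution $P$ on $\Xi$, and $\bar y(x,\xi)\in\mathbb R^m$ is the solution of the variational inequality (VI)
$$
0\in H(x,y,\xi)+\mathcal N_{\mathcal C}(y).\tag{1.2}
$$
The sample average approximation (SAA) method replaces $f$ by $\hat f_N:=N^{-1}\sum_{j=1}^NQ(\cdot,\xi^j)$, where $\xi^1,\dots,\xi^N$ is an i.i.d. sample. Writing $|\cdot|$ for the Euclidean norm and $T_{\mathcal X}(x)$ for the tangent cone, define the *sharpness* of $f$ at $x$ by
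$$
\mu(x):=\max\Big\{0,\ \min_{d\in T_{\mathcal X}(x),\,|d|=1}f'(x,d)\Big\},
$$
and define $\hat\mu_N$ from $\hat f_N$ in the same way. A point with $\mu(x)\ge\varepsilon>0$ is an *$\varepsilon$-sharp local minimizer*.

Shapiro and Xu [10, Theorem 5.4] proved that a given sharp local minimizer of $f$ is also one of $\hat f_N$, with probability tending to one exponentially fast. They remarked that the kinks of $\bar y$ may well give $f$ many such minimizers. This suggests two questions. How many local minimizers of prescribed sharpness can there be? And how large must the sample be before a sharp local minimizer of $\hat f_N$ can be trusted to be one of $f$?

Lipschitz continuity gives no answer to the first question, as a sawtooth function shows. Counting active sets gives bounds exponential in $m$, and parametric quadratic programs can indeed have exponentially many breakpoints [4,5]. Even for a fixed condition number, the total number of sharp local minimizers can be exponential in $m$ (Example 6.1).

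For convex problems, the second question goes back to Shapiro and Homem-de-Mello [9]. Without convexity, sampling can create spurious sharp local minimizers, as Wang, Díaz and Jiang [14] showed for robust phase retrieval. The usual route to a positive result is uniform convergence of first-order information. Ruan [8] obtained rates for a class of convex-composite integrands in terms of a Vapnik–Chervonenkis (VC) dimension. Tian and Royset showed that uniform convergence can fail in general [11]. In the work closest to our second question [12], they proved convergence in the Lipschitz pseudometric under separability or definability assumptions, and applied it to finite-sample identification of solutions. The constants in their rate are again tied to VC dimensions. For SMPECs this route necessarily depends on $m$: uniform estimation of directional derivatives can require $N>(m-1)/2$ (Example 6.2).

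We answer both questions by bounds which involve neither $m$ nor $P$, in the case where $\mathcal X$ is a polytope, $\mathcal C$ is a box, the data are uniformly smooth and $H$ is strongly monotone in $y$. The case $\mathcal C=\mathbb R^m_+$ of complementarity constraints is included. The main step is a deterministic theorem: the solution map of a contractive absolute value equation has only polynomially many points at which it bends by $\varepsilon$ in every direction, even in infinite dimension.

Several of the tools are borrowed. The link between complementarity problems and absolute value equations is classical; see [6]. Counting the scales at which a map is far from conical is the idea behind the quantitative stratification of Cheeger and Naber [2]. Our estimate of that count uses the Rademacher–Menshov dyadic argument, and is in the spirit of the boundedness of $u\mapsto|u|$ on fractional Sobolev spaces [1]. The statistical step is the symmetrization of [13].

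Section 2 states the assumptions and results. Section 3 studies absolute value equations, and Section 4 proves the counting theorem. Section 5 treats the SAA problem, and Section 6 gives examples.

## 2. Preliminary discussion and main results

We make the following assumptions. Matrix norms are operator norms.

**(A1)** $\mathcal X$ is a polytope of diameter $D>0$ with $\nu$ non-empty faces, including itself. The set $\mathcal C$ is a product of $m$ non-empty closed intervals, possibly unbounded.

**(A2)** For every $\xi$, the map $H(\cdot,\cdot,\xi)$ is continuously differentiable. On $\mathcal X\times\mathcal C$ its Jacobian is $\Lambda$-Lipschitz, and
$$
v^T\nabla_yH\,v\ge|v|^2\ \ (v\in\mathbb R^m),\qquad\|\nabla_yH\|\le\kappa,\qquad\|\nabla_xH\|\le1 .
$$

**(A3)** For every $\xi$, the function $F(\cdot,\cdot,\xi)$ is continuously differentiable, with $|\nabla_xF|\le1$ and $|\nabla_yF|\le1$ at the points $(x,\bar y(x,\xi))$, $x\in\mathcal X$.

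**(A4)** $F$ and $H$ are Borel in $\xi$. For some $(x_0,y_0)\in\mathcal X\times\mathcal C$, both $\mathbb E|H(x_0,y_0,\xi)|^2$ and $\mathbb E|Q(x_0,\xi)|$ are finite.

The constants equal to one fix the units of $H$, $x$ and $F$. Thus $\kappa\ge1$ is the condition number of the VI.

By strong monotonicity, (1.2) has a unique solution [3, Theorem 2.3.3], and $\bar y(\cdot,\xi)$ is 1-Lipschitz. Denoting the projection onto $\mathcal C$ by $\Pi$, we have
$$
\bar y=\Pi\big(\bar y-\kappa^{-2}H(x,\bar y,\xi)\big),\qquad\|I-\kappa^{-2}\nabla_yH\|\le(1-\kappa^{-2})^{1/2}\le1-\frac1{2\kappa^2}.\tag{2.1}
$$
Since $\Pi$ is piecewise affine, the difference quotients of $\bar y$ in a feasible direction satisfy the directionally differentiated form of (2.1) up to $o(1)$. That equation is a contraction, so $\bar y$ is directionally differentiable (cf. [10, Proposition 3.2]). Consequently $Q$ is 2-Lipschitz in $x$, its directional derivative is 2-Lipschitz in the direction, and directional differentiation commutes with expectation.

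Throughout, $c$ denotes a positive absolute constant which may change from line to line, while $c_0,c_1,c_2$ are fixed absolute constants.

**THEOREM 2.1** *Suppose that (A1)–(A4) hold and $0<\varepsilon\le1/2$. Then problem (1.1), and each of its SAA problems, has at most*
$$
K(\varepsilon):=\nu\,(1+\Lambda D)^n\,\varepsilon^{-c_0(n\kappa)^7}
$$
*$\varepsilon$-sharp local minimizers.*

For $\kappa\ge12$, Example 6.1 shows that the degree cannot be reduced below $n\kappa/18$. We do not determine the optimal degree.

**THEOREM 2.2** *Suppose that (A1)–(A4) hold, the sample is i.i.d. and $0<\varepsilon\le1/2$. Then*
$$
\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}|\hat\mu_N(x)-\mu(x)|>\varepsilon\Big\}\le6K(\varepsilon)(24/\varepsilon)^n\exp(-N\varepsilon^2/512).
$$

In particular, let $\alpha\in(0,1)$ and
$$
N\ge\frac c{\varepsilon^2}\Big[(n\kappa)^7\log\frac1\varepsilon+n\log(1+\Lambda D)+\log\frac\nu\alpha\Big].
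$$
Then the following holds with probability at least $1-\alpha$.

> Every $2\varepsilon$-sharp local minimizer of either the true or the SAA problem is an $\varepsilon$-sharp local minimizer of the other.

## 3. Properties of solutions of absolute value equations

Let $L^2$ be a real Lebesgue space, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The operations $|u|$ and $u_\pm:=\max\{\pm u,0\}$ are pointwise. Consider the equation
$$
s(x)=Ax+p(x)+B|s(x)|,\qquad x\in\mathbb R^n.\tag{3.1}
$$
Here $A:\mathbb R^n\to L^2$ and $B:L^2\to L^2$ are linear, $\|B\|\le\rho:=1-1/k$ with $k\ge2$, and $p:\mathbb R^n\to L^2$ is $\delta$-Lipschitz with $\delta\le1$. The contraction principle gives a unique solution.

Let $\sigma_x$ equal $1$ where $s(x)\ge0$ and $-1$ elsewhere, and put $V_x:=(I-B\sigma_x)^{-1}A$. We regard $V_x$ as a row-vector-valued function, so that $|V_x|$ is its pointwise length and $\|V_x\|$ is the $L^2$ norm of that length. For $r\ge0$ define
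$$
Z(x,r):=\{|s(x)|\le r|V_x|\},\qquad V_x^r:=\mathbf 1_{Z(x,r)}V_x .
$$
Thus $V_x^r$ retains the coordinates whose linearization reaches zero within distance $r$ of $x$. We call $x$ an *$\varepsilon$-corner* if $\|V_x^0d\|\ge\varepsilon|d|$ for all $d\in\mathbb R^n$.

### 3.1 Linearization errors

Define
$$
\ell_x(d):=|s(x)|+\sigma_xV_xd,\qquad u_x(d):=\sigma_xs(x+d),\qquad\Delta_x:=u_x-\ell_x,\qquad\Psi_x:=|u_x|-\ell_x .
$$
We omit arguments when they are clear. Equation (3.1) and $V_x=A+B\sigma_xV_x$ give
$$
\Delta=\sigma_x\big(B\Psi+p(x+d)-p(x)\big),\qquad\Psi=|\ell+\Delta|-\ell=\Delta+2u_-.\tag{3.2}
$$
We also need
$$
\Gamma_x(d):=|s(x+d)|+|s(x-d)|-2|s(x)|,\qquad G_x(d):=(|V_xd|-|s(x)|)_+ .
$$

**LEMMA 3.1** *For all $x$ and $d$:*

(a) *$\ell_-\le|\Psi|$ and $\|\Psi\|\le2k\min\{\|\ell_-\|,\|u_-\|\}+k\delta|d|$;*

(b) *$\|\Psi\|^2\le4k\langle\ell_-,u_-\rangle+k^2\delta^2|d|^2$;*

(c) *$\|\Gamma\|\le k(4\|G\|+6\delta|d|)$ and $\|G\|\le k(4\|\Gamma\|+6\delta|d|)$.*

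*Proof* We have $\ell\ge-\Psi$. By (3.2), $|\Psi|\le|\Delta|+2\min\{\ell_-,u_-\}$ and $\|\Delta\|\le\rho\|\Psi\|+\delta|d|$. This gives (a).

Next, $\Psi^2-\Delta^2=-4\ell u_-\le4\ell_-u_-$, and convexity of the square gives $\|\Delta\|^2\le\rho\|\Psi\|^2+k\delta^2|d|^2$. This proves (b).

Finally, $\Gamma=\Psi(d)+\Psi(-d)$ and $G=\ell(d)_-+\ell(-d)_-$, so the first bound in (c) follows from (a). Adding (3.2) for $d$ and $-d$ gives $\|u(d)_-+u(-d)_-\|\le\|\Gamma\|+\delta|d|$. Hence (a) yields $\|\ell(\pm d)_-\|\le2k\|\Gamma\|+3k\delta|d|$, and the second bound follows. ■

If $\|V_x^R\|\le1$ and $|d|\le R$, then the definition of $Z(x,R)$, part (a) and (3.2) give
$$
\ell_x(d)_-\le|V_x^R|\,|d|,\qquad\|\Psi_x(d)\|\le3k|d|,\qquad\|\Delta_x(d)\|\le3k|d|.\tag{3.3}
$$

### 3.2 Scales around one point

A *shell* is a set $\{d:2^j\le|d|<2^{j+1}\}$ with $j\in\mathbb Z$. The quantity
$$
\gamma_z(d):=\frac{\|\Gamma_{z+d}(d)\|}{|d|}=\frac{\|\Psi_z(2d)-2\Psi_z(d)\|}{|d|}
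$$
measures how far $|s|$ is from being affine along a ray from $z$. It can be large on only a bounded number of shells.

**LEMMA 3.2** *Suppose that $\|V_z^R\|\le1$, $0<\theta\le1/2$ and $\theta\ge32k\delta$. Then the set $\{d:0<|d|\le R/4,\ \gamma_z(d)>\theta\}$ meets at most $(k/\theta)^{c(n+k)}$ shells.*

*Proof* Drop the index $z$ and put $g:=|V^R|$.

*Step 1: reduction to one ray.* Let $|d'|\le|d|=r$ with $0<r\le R/2$. By (3.2),
$$
|\Psi(d)-\Psi(d')|\le|\Delta(d)-\Delta(d')|+2\big|(\ell(d)+\Delta(d))_--(\ell(d')+\Delta(d))_-\big|.
$$
The last absolute value is at most $|V||d-d'|$. Outside $Z(z,R)$ both $\ell(d)$ and $\ell(d')$ exceed $r|V|$, so there it vanishes unless $r|V|<|\Delta(d)|$. It is therefore at most $(g+|\Delta(d)|/r)|d-d'|$. By (3.2) and (3.3), $\Psi$ is Lipschitz on $\{|d|\le R/2\}$ with constant $k(3+6k)\le8k^2$.

Choose one vector of the given set from each of finitely many shells. Round its direction to a $\theta/(64k^2)$-net of the unit sphere, which changes $\gamma$ by at most $\theta/2$. Retain the most frequent combination of direction $e$ and parity of the shell index. This loses a factor of at most $2(192k^2/\theta)^n$. Writing $\psi(r):=\Psi(re)/r$, we obtain radii $r_1,\dots,r_J\le R/4$ with
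$$
r_{j+1}>2r_j,\qquad\|\psi(2r_j)-\psi(r_j)\|\ge\theta/4 .
$$
It suffices to prove that $J\le(k/\theta)^{ck}$.

*Step 2: iteration.* The function $a(r):=\ell(re)/r$ is pointwise non-increasing in $r$, and $a(r)\ge-g$ for $r\le R$. Define
$$
\psi^0:=0,\qquad\psi^{l+1}:=|a+\sigma B\psi^l|-a .
$$
By (3.2) and (3.3), $\|\psi(r)-\psi^l(r)\|\le3k\rho^l+k\delta$. For $l_*:=\lceil k\log(96k/\theta)\rceil$ this is at most $\theta/16$, whence
$$
\|\psi^{l_*}(2r_j)-\psi^{l_*}(r_j)\|\ge\theta/8.\tag{3.4}
$$

*Step 3: oscillation of the iterates.* By repeating its last term, extend the list $r_1,2r_1,\dots,r_J,2r_J$ to a list $\tau_0\le\dots\le\tau_{2^L}$ with $2^L\le4J$. For $0\le b\le L$, let *grid $b$* consist of the terms whose index is divisible by $2^{L-b}$. For an $L^2$-valued function $v$ on the list, let $\omega_b(v)^2$ be the sum of $\|v(\tau')-v(\tau)\|^2$ over consecutive terms of grid $b$. Put
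$$
[v]:=\max\Big\{\|v(\tau_0)\|,\ \max_b2^{-b/4}\omega_b(v)\Big\}.
$$
Every term of grid $b$ is reached from $\tau_0$ by at most one step in each of the grids $0,\dots,b$. Thus the pointwise maximum $v^*$ of $|v|$ over grid $b$ satisfies
$$
\|v^*\|\le\|v(\tau_0)\|+\sum_{b'\le b}\omega_{b'}(v)\le8\cdot2^{b/4}[v].
$$

Take $v:=\sigma B\psi^l$, so that $[v]\le[\psi^l]$. For consecutive terms $\tau\le\tau'$ of grid $b$,
$$
|\psi^{l+1}(\tau')-\psi^{l+1}(\tau)|\le|v(\tau')-v(\tau)|+2\big\{(a(\tau')+v(\tau))_--(a(\tau)+v(\tau))_-\big\}.
$$
The expression in braces is the length of $[a(\tau'),a(\tau)]\cap(-\infty,-v(\tau)]$. These intervals have disjoint interiors and lie in $[-g,v^*]$, so their lengths sum to at most $g+v^*$. Therefore
$$
\omega_b(\psi^{l+1})\le\omega_b(v)+2+2\|v^*\|.
$$
Also $\|\psi^{l+1}(\tau_0)\|\le\|v(\tau_0)\|+2$. We conclude that $[\psi^{l+1}]\le17[\psi^l]+2$, and hence $[\psi^l]\le17^l$.

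Now (3.4) gives $\theta\sqrt J/8\le\omega_L(\psi^{l_*})\le17^{l_*}(4J)^{1/4}$, so $J\le(k/\theta)^{ck}$. ■

### 3.3 Binary trees of points

Lemma 3.2 concerns a single point. It does not prevent a set from splitting repeatedly into two distant clusters, but it bounds the number of such splits only exponentially in $k$. The next lemma gives a polynomial bound. Put
$$
h:=\lceil c_2k^2n^4\rceil,\qquad\lambda:=\frac1{8h},\qquad t:=\frac1{8\sqrt n},
$$
where $c_2$ is sufficiently large. Call two disjoint finite sets *separated* if each has diameter at most $\lambda$ times the distance between them.

**LEMMA 3.3** *Let $\delta\le1/h$. Let distinct points of $\mathbb R^n$ be placed at the leaves of a complete binary tree of depth $h$, so that the sets of points below any two sibling nodes are separated. Suppose that the whole set has diameter at most $\lambda^hR$, and that $\|V_x^R\|\le1$ at every leaf $x$. Then there are a leaf $x$ and a unit vector $e$ such that*
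$$
\|V_x^{8\lambda r(x)/t}e\|\le t/2,
$$
*where $r(x)$ is the distance from $x$ to its sibling leaf.*

*Proof* Represent each node by its leftmost leaf. Descend from the root by independent fair choices to a leaf $x$. Expectations in this proof refer to these choices.

Let $x_j$ represent the node reached at step $j$, and let $z_j$ represent its sibling. Put
$$
r_j:=|z_j-x_j|,\qquad e_j:=(z_j-x_j)/r_j,\qquad d_j:=z_j-x .
$$
Then $x_h=x$, $x_{j-1}\in\{x_j,z_j\}$, $r_{j+1}\le\lambda r_j$ and $|x-x_j|\le\lambda r_j$. The unordered pair $\{x_j,z_j\}$ is known before step $j$. In particular, the $e_j$ are martingale differences.

*Step 1: coordinates which change sign.* Let $W$ be the set on which the signs $\sigma_{x'}$ of the leaves $x'$ do not all agree. At a point of $W\setminus Z(x,R)$, some leaf $x'$ has $u_x(x'-x)\le0$, whereas $\ell_x(x'-x)\ge R|V_x|/2$. At that point $|V_x|\le2|\Delta_x(x'-x)|/R$. Summing over $x'$ and using (3.3), we get
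$$
\|\mathbf 1_WV_x\|\le1+2^h\cdot6k\lambda^h\le2.\tag{3.5}
$$

*Step 2: a martingale inequality.* Put
$$
b_j:=u_x(d_j)_-/r_j,\qquad\phi_j:=|s(z_j)-s(x_j)|/r_j .
$$
We claim that, at each point of the underlying measure space,
$$
\mathbb E\Big(\sum_jb_j\Big)^2\le36\sum_j\mathbb E\phi_j^2.\tag{3.6}
$$
Fix such a point, so that $s$ is real-valued, and put $\phi^*:=\max_j\phi_j$. For $l\ge j$,
$$
|s(x_l)-s(x_j)|\le\sum_{j<i\le l}r_i\phi_i\le2\lambda r_j\phi^*.\tag{3.7}
$$
Since $\sigma_xs(x)\ge0$, we have $b_j\le|s(z_j)-s(x)|/r_j\le\phi_j+2\lambda\phi^*$.

Call $j$ *critical* if $\min\{|s(x_j)|,|s(z_j)|\}\le r_j\phi_j$. Let $\beta_j:=\phi_j$ for critical $j$, and $\beta_j:=0$ otherwise. Note that $\beta_j$ is known before step $j$. If $j$ is not critical, then $s(x_j)$ and $s(z_j)$ have the same strict sign. If in addition $b_j>0$, then $\sigma_xs(x_j)<0$, and (3.7) gives $r_j\phi_j<|s(x_j)|\le2\lambda r_j\phi^*$. Thus in every case $b_j\le\beta_j+4\lambda\phi^*$.

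Let $\eta_j=1$ if step $j$ chooses the child whose representative has the larger value of $|s|$, with ties resolved in favour of the left child, and let $\eta_j=0$ otherwise. Given the past, $\eta_j$ is a fair coin. Suppose that $\eta_j=1$ and that some $l>j$ is critical. Then
$$
|s(x_j)|\ge r_j\phi_j/2,\qquad|s(x_l)|\le2r_l\phi_l\le2\lambda r_j\phi^*,
$$
so (3.7) gives $\phi_j\le8\lambda\phi^*=\phi^*/h$. Treating the last critical index separately, we obtain $\sum_j\eta_j\beta_j\le2\phi^*$. Therefore
$$
\sum_jb_j\le\frac92\phi^*+\sum_j(1-2\eta_j)\beta_j .
$$
The last sum is a martingale with second moment $\sum_j\mathbb E\beta_j^2$. Minkowski's inequality proves (3.6).

*Step 3: the linearization error is small on average.* Put $\Psi_j:=\Psi_x(d_j)/r_j$ and $M^2:=\sum_j\mathbb E\|\Psi_j\|^2$. We have
$$
s(z_j)-s(x_j)=r_jV_xe_j+\sigma_x\big(\Delta_x(d_j)-\Delta_x(x_j-x)\big).
$$
Hence (3.2), (3.3) and (3.5) give
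$$
\|\mathbf 1_W\phi_j\|\le2+\|\Psi_j\|+2\delta+3k\lambda\le3+\|\Psi_j\|.
$$
The functions $b_j$ vanish outside $W$. Using Lemma 3.1(b), (3.3), and (3.6) integrated over $W$, we find
$$
M^2\le8k\,\mathbb E\Big\langle|V_x^R|,\sum_jb_j\Big\rangle+4hk^2\delta^2\le48k(3\sqrt h+M)+4 .
$$
Since $k\le\sqrt h$, it follows that
$$
M^2\le ck\sqrt h.\tag{3.8}
$$

*Step 4: conclusion.* Suppose that the assertion is false. Put $r:=8\lambda r_h/t\le R$ and $U:=\sigma_xV_x^r$. Then $\|U\|\le1$, and for every $j$,
$$
t^2/4<\|Ue_j\|^2\le\langle|U|,|Ue_j|\rangle=\langle|U|,Ue_j\rangle+2\langle|U|,(Ue_j)_-\rangle .
$$
On $Z(x,r)$ we have $r_jUe_j=\ell_x(d_j)-|s(x)|-U(x_j-x)$, and elsewhere $U=0$. Lemma 3.1(a) therefore gives $(Ue_j)_-\le|\Psi_j|+9\lambda|U|/t$. Summation yields
$$
\frac{ht^2}4\le\Big|\sum_je_j\Big|+2\sum_j\|\Psi_j\|+\frac{18h\lambda}t .
$$
Taking expectations and using (3.8), we obtain
$$
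\frac h{256n}\le\sqrt h+2\sqrt h\,M+18\sqrt n\le ck^{1/2}h^{3/4},
$$
with $c$ independent of $c_2$. This is impossible when $c_2$ is large enough. ■

## 4. The number of sharp local minimizers

### 4.1 Counting corners

**THEOREM 4.1** *In (3.1), suppose that $\|Ad\|\le|d|$ for all $d$, that $0<\varepsilon\le1/2$, and that $\delta\le(\varepsilon/(nk))^{c_1n}$. Then the number of $\varepsilon$-corners is at most*
$$
(nk/\varepsilon)^{c_1n^5k^2(n+k)\log(nk)} .
$$

The proof repeatedly finds a large subset of the corners which bend little in some common direction, and then compresses that direction. A determinant bound limits the total compression.

Call a finite set $\mathcal S\subset\mathbb R^n$ *admissible with radius $R>0$* if $\operatorname{diam}\mathcal S\le R/8$ and $\|V_x^R\|\le1$ for all $x\in\mathcal S$. For $i\ge1$ put $t_i:=2^{-i}/(4\sqrt n)$, so that $t_1=t$. A subset $S\subset\mathcal S$ is *$i$-flat* if there are a unit vector $e$ and $r\in(0,R]$ such that
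$$
\operatorname{diam}S\le t_ir/8,\qquad\|V_x^re\|\le t_i\quad(x\in S).
$$

**LEMMA 4.2** *There is a positive integer $q\le cn^4k^2(n+k)\log(nk)$, depending only on $n$ and $k$, with the following property. Let $\delta\le1/h$ and $\varepsilon>300k^2\delta$, and let $\mathcal S$ be an admissible set of at least $2^q$ $\varepsilon$-corners. Then, for some $i\ge1$, $\mathcal S$ has an $i$-flat subset with at least $2^{-qi}\#\mathcal S$ points.*

*Proof* *Step 1: a partition around a point.* Fix $z\in\mathcal S$, and let $x=z+d$ be another point of $\mathcal S$. Since $G_x(d)\ge|V_x^0d|$, Lemma 3.1(c) gives
$$
\varepsilon\le\|G_x(d)\|/|d|\le k(4\gamma_z(d)+6\delta).\tag{4.1}
$$
In particular, $\gamma_z(d)>64k\delta$.

Put $\theta_i:=t_i/(32k)$. Assign $x$ to class $0$ if $\gamma_z(d)>\theta_1$, and to class $i\ge1$ if $\theta_{i+1}<\gamma_z(d)\le\theta_i$. For each non-empty class $i$ we have $\theta_{i+1}\ge32k\delta$; for $i=0$ this follows from $\delta\le1/h$. By Lemma 3.2, the vectors $d$ of class $i$ lie in at most $(k/\theta_{i+1})^{c(n+k)}$ shells.

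Let $i\ge1$, consider a shell $\{r_0\le|d|<2r_0\}$, and put $r:=t_ir_0/3$. Since $|V_x^rd|\le G_x(d)+r|V_x^r|$, inequality (4.1) shows that the points of class $i$ in this shell satisfy
$$
\|V_x^rd\|/|d|\le10k\theta_i+t_i/3\le2t_i/3 .
$$
Cut the shell into at most $(c/t_i^2)^n$ pieces of diameter at most $t_ir/8$. Within a piece, the directions $d/|d|$ differ by at most $t_i/3$. Hence the points of class $i$ in each piece form an $i$-flat set. For class $0$, cut each shell into at most $(c/\lambda)^n$ pieces of diameter at most $\lambda r_0/2$.

It follows that, for a number $J=(nk)^{c(n+k)}\ge2$:

- class $i\ge1$ is a union of at most $J^i$ sets which are $i$-flat;
- class $0$ is a union of at most $J$ sets $S$ with $\operatorname{diam}S\le\frac\lambda2\operatorname{dist}(z,S)$;
- the unit sphere has a $t/2$-net of at most $J$ points.

Let $q$ be the least integer with $2^q\ge(2J)^{2h+2}$. It satisfies the stated bound. Put $w:=2^{-q}\#\mathcal S\ge1$, and suppose that the conclusion fails. Then, for any $z$, the number of points of $\mathcal S$ outside class $0$ is at most
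$$
1+\sum_{i\ge1}(J2^{-q})^i\,\#\mathcal S\le3Jw.\tag{4.2}
$$

*Step 2: splitting.* We claim that every $S\subset\mathcal S$ with $\#S\ge6Jw$ contains two separated subsets, each with at least $\#S/(2J)$ points.

Choose $S_0$ of least diameter among the subsets of $S$ having at least that many points, and take $z\in S_0$. By (4.2), at least half of $S$ belongs to class $0$ for $z$. Hence some $S_1\subset S\setminus\{z\}$ has at least $\#S/(2J)$ points and satisfies
$$
\operatorname{diam}S_0\le\operatorname{diam}S_1\le\tfrac\lambda2\operatorname{dist}(z,S_1).
$$
Then $\operatorname{dist}(S_0,S_1)\ge\frac12\operatorname{dist}(z,S_1)$, which proves the claim.

*Step 3: a forbidden tree.* Starting from $\mathcal S$, split for $2h$ generations. This is possible because every set obtained has at least $(2J)^{-2h}2^qw\ge6Jw$ points. A set of generation $h$ has diameter at most $\lambda^hR$. Consider its $2^h$ descendants in generation $2h$.

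For such a descendant $S$, put $r_S:=8\operatorname{diam}S/t\in(0,R]$. For each $e$ in the net, the set $\{x\in S:\|V_x^{r_S}e\|\le t\}$ is 1-flat, so it has fewer than $w$ points. We can therefore select $x\in S$ outside all these sets. It satisfies $\|V_x^{r_S}e\|>t/2$ for every unit vector $e$.

The selected points satisfy the hypotheses of Lemma 3.3, and separation gives $r_S\le8\lambda r(x)/t$. This contradicts that lemma. ■

*Proof of Theorem 4.1* An invertible change of variables $x\mapsto Tx$ produces an equation of the form (3.1) with the same $B$. It replaces $V_x$ by $V_xT^{-1}$. Properties of a transformed set will refer to the transformed equation.

Let $\mathcal S_0$ be a non-empty finite set of $\varepsilon$-corners, and put $T_0:=k\sqrt n\,I$. Since $\|V_x\|\le k\sqrt n$, the set $T_0\mathcal S_0$ is admissible with any sufficiently large radius.

Suppose that $\emptyset\ne\mathcal S_j\subset\mathcal S_0$, that $T_j\mathcal S_j$ is admissible, and that $0<\det T_j\le\det T_0$. For $x\in\mathcal S_j$,
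$$
\varepsilon|T_j^{-1}d|\le\|V_x^0T_j^{-1}d\|\le|d| .
$$
Thus all singular values of $T_j$ are at least $\varepsilon$, and
$$
\det T_j\ge\varepsilon^n,\qquad\|T_j\|\le\varepsilon^{1-n}\det T_0.\tag{4.3}
$$
In the new variables, $p$ is $(\delta/\varepsilon)$-Lipschitz and the points are $(\varepsilon/(k\sqrt n))^n$-corners. For large $c_1$, Lemma 4.2 therefore applies whenever $\#\mathcal S_j\ge2^q$. It gives an $i$-flat set $T_j\mathcal S_{j+1}$, with associated $e$ and $r$, such that $\#\mathcal S_{j+1}\ge2^{-qi}\#\mathcal S_j$.

Let $T$ multiply $e$ by $a:=t_i\sqrt{n+1}\le1$ and $e^\perp$ by $b:=\sqrt{1+1/n}$. Put $T_{j+1}:=TT_j$. For every row vector $V$,
$$
|VT^{-1}|\le|V|/a,\qquad|VT^{-1}|^2\le(Ve)^2/a^2+|V|^2/b^2 .
$$
By the first inequality, the new set $Z(\cdot,ar)$ is contained in the old set $Z(\cdot,r)$. By the second, the new value of $\|V^{ar}\|^2$ is at most $t_i^2/a^2+1/b^2=1$. The new diameter is at most $bt_ir/8\le ar/8$. Hence $T_{j+1}\mathcal S_{j+1}$ is admissible with radius $ar$. Moreover,
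$$
\det T=ab^{n-1}\le4\sqrt n\,t_i=2^{-i}.
$$

By (4.3), the indices $i$ used in this construction sum to at most $n\log_2(k\sqrt n/\varepsilon)$. So the construction ends at a set with fewer than $2^q$ points, and
$$
\#\mathcal S_0\le2^q(k\sqrt n/\varepsilon)^{nq}.
$$
This proves the theorem. ■

### 4.2 Application to the SMPEC

Let $\mathcal K_\varepsilon(P)$ be the set of $x\in\mathcal X$ such that
$$
\mathbb E\,|\bar y'(x,e)+\bar y'(x,-e)|^2\ge\varepsilon^2
$$
for every unit vector $e$ parallel to the smallest face containing $x$. Here the argument $\xi$ is suppressed. The vertices of $\mathcal X$ belong to this set vacuously.

**PROPOSITION 4.3** *Under (A1)–(A4), $\#\mathcal K_\varepsilon(P)\le K(\varepsilon)$ for $0<\varepsilon\le1/2$.*

*Proof* It suffices to bound by $K(\varepsilon)/\nu$ the number of such points in the relative interior of each face of positive dimension. The bound increases with $n$, so by passing to the affine hull we may assume that the face is $\mathcal X$ and has dimension $n$.

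Intersect $\mathcal C$ with $\bar y(x_0,\xi)+[-D,D]^m$ to obtain a box $[y^-(\xi),y^+(\xi)]$. This does not change $\bar y$ on $\mathcal X$. Strong monotonicity gives $|\bar y(x_0,\xi)-y_0|\le|H(x_0,y_0,\xi)|$, so $y^\pm$ and
$$
v(x):=\bar y(x,\cdot)-\kappa^{-2}H(x,\bar y(x,\cdot),\cdot)
$$
are square integrable. Define
$$
s(x):=\big(v(x)-y^-,\ v(x)-y^+\big)/\sqrt2\ \in L^2(\Xi\times\{1,\dots,2m\}),
$$
where the measure is the product of $P$ and counting measure. The maps $I_1v:=(v,v)/\sqrt2$ and $I_2(s',s''):=(s'-s'')/\sqrt2$ have norm one. The formula for projection onto an interval gives
$$
\bar y(x,\cdot)=I_2|s(x)|+(y^-+y^+)/2.\tag{4.4}
$$

Put
$$
k:=2\kappa^2,\qquad\varepsilon':=\frac\varepsilon{8k},\qquad\delta:=\Big(\frac{\varepsilon'}{nk}\Big)^{c_1n}.
$$
Cover $\mathcal X$ by at most $(1+4\Lambda D/\delta)^n$ open balls of radius $\delta/(2\Lambda)$ with centres in $\mathcal X$. If $\Lambda=0$, use one ball of infinite radius. Let $\mathcal X_0$ be the intersection of $\mathcal X$ with the closure of one ball, with centre $\bar x$. Let $M_x(\xi)$ and $M_y(\xi)$ be the partial Jacobians of $H$ at $(\bar x,\bar y(\bar x,\xi),\xi)$.

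By (A2), the remainder $H(x,\bar y,\xi)-M_xx-M_y\bar y$ is $\delta$-Lipschitz in $x\in\mathcal X_0$. Thus $s$ satisfies (3.1) on $\mathcal X_0$, with
$$
A=-\kappa^{-2}I_1M_x,\qquad B=I_1(I-\kappa^{-2}M_y)I_2
$$
and a $\delta$-Lipschitz map $p$. We have $\|Ad\|\le|d|$, and $\|B\|\le1-1/k$ by (2.1). Extend $p$ to $\mathbb R^n$ by composing it with the projection onto $\mathcal X_0$, and extend $s$ from $\mathcal X_0$ by solving (3.1).

Let $x\in\mathcal K_\varepsilon(P)$ be interior to $\mathcal X_0$, and let $|e|=1$. By (4.4),
$$
\liminf_{\tau\downarrow0}\|\Gamma_x(\tau e)\|/\tau\ge\varepsilon .
$$
On the other hand, $G_x(\tau e)/\tau\to|V_x^0e|$ in $L^2$ by dominated convergence. Lemma 3.1(c) gives $\varepsilon\le k(4\|V_x^0e\|+6\delta)$. Since $6k\delta\le\varepsilon/2$, the point $x$ is an $\varepsilon'$-corner.

Applying Theorem 4.1 in each ball, we bound the number of points by
$$
(1+\Lambda D)^n(4/\delta)^n(nk/\varepsilon')^{c_1n^5k^2(n+k)\log(nk)}\le(1+\Lambda D)^n\,\varepsilon^{-c(n\kappa)^6\log^2(2n\kappa)} .
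$$
This is at most $K(\varepsilon)/\nu$ for large $c_0$. ■

*Proof of Theorem 2.1* Let $\mu(x)\ge\varepsilon$, and let $e$ be a unit vector parallel to the smallest face containing $x$. Then
$$
2\varepsilon\le f'(x,e)+f'(x,-e)=\mathbb E\big[\nabla_yF^T\big(\bar y'(x,e)+\bar y'(x,-e)\big)\big].
$$
By (A3) and the Cauchy–Schwarz inequality,
$$
\mathbb E\,|\bar y'(x,e)+\bar y'(x,-e)|^2\ge4\varepsilon^2.\tag{4.5}
$$
Hence $x\in\mathcal K_\varepsilon(P)$, and Proposition 4.3 applies. For an SAA problem, replace $P$ by the empirical distribution. ■

## 5. Exponential convergence

The sharp local minimizers of $\hat f_N$ depend on the sample, so a union bound over them is not directly available. However, the larger set $\mathcal K_\varepsilon$ is defined by the mean of a non-negative quantity. This allows us to pass to a doubled sample.

*Proof of Theorem 2.2* We may assume that $N\ge128/\varepsilon^2$, since otherwise the bound exceeds one. The events below are projections of Borel sets, and so are measurable for the completed product measure.

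For each of the finitely many cones $T_{\mathcal X}(x)$, fix an $\varepsilon/8$-net $\mathcal D(x)$ of its unit vectors with at most $(24/\varepsilon)^n$ points. Suppose that $|\hat\mu_N(x)-\mu(x)|>\varepsilon$. Then at least one of these two numbers exceeds $\varepsilon$. Since both directional derivatives are 2-Lipschitz in the direction, we also have
$$
|\hat f_N'(x,d)-f'(x,d)|>\varepsilon/2\quad\text{for some }d\in\mathcal D(x).\tag{5.1}
$$
Put $K':=K(\varepsilon)(24/\varepsilon)^n$.

The points with $\mu(x)>\varepsilon$ form a deterministic set of size at most $K(\varepsilon)$. Directional derivatives of $Q$ in unit directions lie in $[-2,2]$. By Hoeffding's inequality, (5.1) holds at one of these points with probability at most $2K'\exp(-N\varepsilon^2/32)$.

Let $\mathcal E$ be the event that (5.1) holds at some $x$ with $\hat\mu_N(x)>\varepsilon$. Draw a second, independent sample of size $N$, with sample average $\tilde f_N$. Let $P_{2N}$ be the empirical distribution of the pooled sample.

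Condition on a first sample in $\mathcal E$, and fix a corresponding pair $(x,d)$. By (4.5), the mean of $|\bar y'(x,e)+\bar y'(x,-e)|^2$ over the first sample is at least $4\varepsilon^2$, for each unit $e$ parallel to the smallest face containing $x$. Thus $x\in\mathcal K_\varepsilon(P_{2N})$, whatever the second sample is. By Chebyshev's inequality, $|\tilde f_N'(x,d)-f'(x,d)|\le\varepsilon/4$ with conditional probability at least $1/2$. Consequently,
$$
\operatorname{Prob}(\mathcal E)\le2\operatorname{Prob}\big\{|\hat f_N'(x,d)-\tilde f_N'(x,d)|>\varepsilon/4\text{ for some }x\in\mathcal K_\varepsilon(P_{2N}),\ d\in\mathcal D(x)\big\}.
$$

Now exchange the $j$-th members of the two samples with probability $1/2$, independently for each $j$. This changes neither their joint law nor $P_{2N}$. Given the data, Proposition 4.3 leaves at most $K'$ pairs $(x,d)$. For each pair, the difference of derivatives is an average of $N$ independent symmetric variables bounded by $4$. Hoeffding's inequality gives
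$$
\operatorname{Prob}(\mathcal E)\le4K'\exp(-N\varepsilon^2/512).
$$
Adding the two estimates completes the proof. ■

## 6. Some examples

The first example gives the lower bound on the degree. Its matrix is a damped variant of Murty's triangular matrix [7].

**Example 6.1** Let $\kappa\ge12$, $\theta:=1-6/\kappa$, and let $l\ge0$ be an integer. For scalar $x\in[-1,1]$ and $y\in\mathbb R^{l+1}$, define
$$
w_0:=\frac x{2\sqrt\kappa},\qquad w_j:=\theta\Big(w_{j-1}-\frac32y_j\Big)\ \ (1\le j\le l),\qquad H_j:=4(y_j-w_{j-1})\ \ (1\le j\le l+1).
$$
Put $a_j:=(\theta/4)^{j-1}/(4\sqrt\kappa)$ and $\mathcal C:=\prod_{j\le l}[-a_j,a_j]\times\mathbb R_+$.

The matrix $\nabla_yH$ is Toeplitz, with symbol $4+6\theta\zeta/(1-\theta\zeta)$. On $|\zeta|=1$, the real part of the symbol is at least $4-6\theta/(1+\theta)\ge1$, and its modulus is at most $\kappa-2$. Also $|\nabla_xH|\le2/\sqrt6$. Thus (A2) holds with $\Lambda=0$. Moreover,
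$$
|\nabla_y(2y_{l+1}-w_l)|^2\le4+3\kappa/8\le\kappa .
$$

At the solution, $y_j$ is the projection of $w_{j-1}$ onto $[-a_j,a_j]$ for $j\le l$, and $2y_{l+1}-w_l=|w_l|$. When $w_{j-1}$ traverses either of the intervals $\pm[a_j,2a_j]$, the value $w_j$ traverses $[-2a_{j+1},2a_{j+1}]$ with slope $\theta$. So each of the $2^l$ patterns $y_j=\pm a_j$ occurs on an interval of $x$. On that interval $w_l$ has slope $\theta^l/(2\sqrt\kappa)$ and vanishes at the midpoint.

Take $n$ copies of this system, with $\mathcal X=[-1,1]^n$. Let $F$ be $(n\kappa)^{-1/2}$ times the sum of the expressions $2y_{l+1}-w_l$. Then (A1)–(A4) hold, $m=n(l+1)$, and there are $2^{nl}$ local minimizers of sharpness at least $\theta^l/(2\kappa\sqrt n)$.

For $\varepsilon\le1/(2\kappa\sqrt n)$, choose $l:=\lfloor(\kappa/12)\log(1/(2\kappa\sqrt n\,\varepsilon))\rfloor$. Since $\theta\ge\exp(-12/\kappa)$, the number of $\varepsilon$-sharp local minimizers is at least
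$$
2^{-n}\big(2\kappa\sqrt n\,\varepsilon\big)^{-n\kappa/18}.
$$

The next example shows that Theorem 2.2 cannot be derived from uniform convergence of directional derivatives. It adapts the oscillating active set of Tian and Royset [11, Theorem 3] to a well-conditioned affine VI.

**Example 6.2** Let $\kappa=12$, $\mathcal X=[-1,1]^2$, and let $\xi$ be uniform on $\{1,\dots,l\}$. Keep the variables $y_1,\dots,y_l$ of Example 6.1, driven by $x_1$. Add a variable $y_0\in\mathbb R_+$, with
$$
H_0:=2y_0-y_\xi-x_2,\qquad F:=y_0 .
$$
The symmetric part of $\nabla_yH$ is at least $\frac32I$, and $\|\nabla_yH\|\le11$. Assumptions (A1)–(A4) hold with $m=l+1$, and $Q=(\bar y_\xi+x_2)_+/2$.

Given any sample of size $N\le l/2$, choose $x_1$ so that $\bar y_j>0$ for the sampled indices $j$ and $\bar y_j<0$ for the others. At $x=(x_1,0)$ and $d=(0,1)$ we then have
$$
\hat f_N'(x,d)=1/2,\qquad f'(x,d)\le1/4 .
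$$

Finally, Theorem 2.1 depends on the box structure. Polyhedrality of $\mathcal C$ is not enough.

**Example 6.3** Let $\mathcal X=[-1,1]$, and let $\mathcal C\subset\mathbb R^2$ be a regular polygon inscribed in the unit circle. Take $H(x,y):=y-(x,2)$ and $F(x,y):=y_1-x/2$. Then (A2)–(A4) hold with $\kappa=1$ and $\Lambda=0$, and $\bar y(x)$ is the projection of $(x,2)$ onto $\mathcal C$.

While $\bar y$ rests at a vertex, $f$ has slope $-1/2$. While it moves along an edge with unit normal $(v_1,v_2)$, the slope is $v_2^2-1/2$. As the number of vertices grows, $v_2^2$ approaches $4/(4+x^2)\ge4/5$ uniformly, so this slope is eventually at least $1/4$. Every passage from a vertex to an edge is then a $1/4$-sharp local minimizer. Their number is unbounded, although $n=1$, $m=2$ and $\kappa=1$ remain fixed.
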